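# Global Convergence of Distributional Bellman Operators for Static CVaR

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim and Malik (2022) introduced a Bellman operator for static CVaR that stores one return distribution per state-action pair. They proved a fixed-point property when the optimal policy is unique and stationary, and left convergence open. We settle this question. Under their hypotheses the iteration can cycle with any period. Nevertheless, their threshold parameter can always be chosen, within the range they allow, so that the distributions of the optimal actions converge from every initialization. We extend this result from stationary to finite-memory optimal policies, and we remove uniqueness by averaging over thresholds. We also show that, when a finite-memory optimum exists and a nondegeneracy condition holds, a finite grid of thresholds attains the optimal CVaR in the limit, with no discretization error.

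## 1 Introduction

A policy with high expected return may still perform very badly on a small fraction of episodes. The conditional value-at-risk (CVaR) measures performance on that fraction (Rockafellar and Uryasev, 2000). Optimizing the CVaR of the total return, known as the static CVaR, generally requires a history-dependent policy. The classical solution adds a real-valued threshold to the state (Bäuerle and Ott, 2011).

Distributional reinforcement learning (RL) suggests a way to avoid this continuum, because one return distribution can be evaluated at every threshold. Lim and Malik (2022) built an operator $\widetilde{\mathcal T}_\psi$ on this idea, with one threshold $\psi(x)$ per state. Their Propositions 3 and 4 give conditions under which it preserves the optimal distributions. They ask whether its iterates converge to those distributions from every initialization.

We prove four results.

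1. The answer is negative in general, for every discount factor and CVaR level (Theorem 1).
2. The answer is positive at the optimal actions under one further condition on $\psi$, which can always be met. The rate is geometric for finite reward sets, and the optimal policy need only have finite memory (Theorem 2).
3. With a distribution in place of each threshold, the CVaR converges geometrically to the optimum without any uniqueness assumption (Theorem 3).
4. Under a nondegeneracy condition, the thresholds of an optimal policy need not be supplied: every sufficiently rich finite grid is exact (Theorem 4).

After reviewing related work, we give the setup and the first three results in Section 2. Section 3 treats the grid algorithm, and Section 4 discusses what remains open.

### 1.1 Related Works

Convergence is known for distributional methods on the full augmented state space, which store a continuum of distributions (Bellemare et al., 2023; Pires et al., 2025; Moghimi and Ku, 2025). Muni et al. (2026) give a scalar augmented operator that contracts on all bounded functions. On a grid of mesh $\delta$, their bound on the CVaR loss is $\gamma\delta/(\alpha(1-\gamma))$. These results need no assumption on the optimal policy, but their guarantees are exact only on the continuum. Ours are exact with finitely many distributions, and require a finite-memory optimum. Dynamic programming over risk levels is a different approach, which can be suboptimal (Hau et al., 2023).

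We borrow several ideas. Backing up finitely many policy evaluations at selected points is the principle of point-based value iteration (Pineau et al., 2003), and Theorem 4(a) is its standard error bound in our setting. Theorem 3 adapts the baseline-distribution argument of Bagnell et al. (2003); see also Scherrer (2014). Identity (3) is a performance-difference identity in the sense of Kakade and Langford (2002). That discounting makes risk-sensitive behavior eventually risk-neutral was observed for exponential utility by Jaquette (1976).

## 2 Problem Setup and Main Results

The MDP has a finite state space $\mathcal X$, a finite action set at each state, an initial state $x_0$ and a discount factor $\gamma\in(0,1)$. Rewards lie in a bounded countable set $\mathcal R$, and the transition kernel is $p(r,x'|x,a)$. A terminal state is absorbing, with one action and zero reward. All returns lie in $[-B,B]$, where $B:=\sup_{r\in\mathcal R}|r|/(1-\gamma)>0$.

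Policies may be randomized and history-dependent. We identify policies that agree almost surely, and uniqueness always refers to this class. The return of $\pi$ is $Z^\pi$, and we use the same symbol for a random variable and its law. A law is *attainable from $x$* if it is the return law of some policy started at $x$. We write $\omega$ for the 1-Wasserstein distance.

### 2.1 Static CVaR and Thresholds

Fix $\alpha\in(0,1)$. For a law $\nu$ with finite mean, let

$$\ell(\nu,s):=\mathbb E_{z\sim\nu}(s-z)^+,\qquad C_\alpha(\nu):=\max_s\{s-\ell(\nu,s)/\alpha\}.$$

The maximum is attained at the quantile $q_\alpha(\nu):=\inf\{s:\nu((-\infty,s])\ge\alpha\}$ (Rockafellar and Uryasev, 2000). Since $z\mapsto(s-z)^+$ is 1-Lipschitz,

$$|\ell(\nu,s)-\ell(\nu',s)|\le\omega(\nu,\nu'),\qquad |C_\alpha(\nu)-C_\alpha(\nu')|\le\omega(\nu,\nu')/\alpha.\tag{1}$$

Let $L(x,s,a)$ be the infimum of $\ell(Z^\pi,s)$ over policies that start at $x$ with action $a$, and let $L(x,s):=\min_aL(x,s,a)$. The continuation can be chosen separately for each first outcome $(R,X')\sim p(\cdot|x,a)$. This gives the equation of Bäuerle and Ott (2011):

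$$L(x,s,a)=\gamma\,\mathbb E\,L\big(X',(s-R)/\gamma\big).\tag{2}$$

Define the *gap* and the *regret* by

$$g(x,s,a):=L(x,s,a)-L(x,s),\qquad \operatorname{reg}_x(\nu,s):=\ell(\nu,s)-L(x,s).$$

Attainable laws have regret in $[0,2B]$. Along a trajectory, thresholds evolve by $S_{t+1}=(S_t-R_t)/\gamma$. For any policy started at $x$ with $S_0=s$,

$$\operatorname{reg}_x(Z^\pi,s)=\mathbb E^\pi\sum_{t\ge0}\gamma^t g(X_t,S_t,A_t).\tag{3}$$

Indeed, by (2) the first $n$ terms sum to $\mathbb E[\gamma^nL(X_n,S_n)]-L(x,s)$. Since $|L(x,s)-s^+|\le B$, the variable $\gamma^nL(X_n,S_n)$ tends uniformly to $(s-Z^\pi)^+$.

Thus playing zero-gap actions attains $L$, and the optimal CVaR $C^*=\max_s\{s-L(x_0,s)/\alpha\}$ is attained. Given an optimal policy $\pi^*$, put $s^*:=q_\alpha(Z^{\pi^*})$. Then $\pi^*$ has zero regret at $(x_0,s^*)$, and every law $\nu$ satisfies

$$C^*-C_\alpha(\nu)\le\operatorname{reg}_{x_0}(\nu,s^*)/\alpha.\tag{4}$$

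The threshold update preserves each of the half-lines $(-\infty,-B]$ and $[B,\infty)$. On the first, all gaps and all regrets of attainable laws vanish. On the second, $\ell(Z^\pi,s)=s-\mathbb EZ^\pi$, so these quantities do not depend on $s$ and equal their risk-neutral counterparts.

A *controller* is a deterministic finite-memory policy. It has finitely many nodes $v$, each with a state $x_v$ and an action $a_v$. Every possible outcome $(r,x')$ of $(x_v,a_v)$ leads to a specified node with state $x'$. All nodes are reachable from an initial node $v_0$ with state $x_0$. A deterministic stationary policy is a controller whose nodes are its reachable states. We write $Z_v$ for the return from $v$.

Run an optimal controller from $(v_0,s^*)$. Following Lim and Malik, the *active set* $\mathcal S^*(v)$ consists of the thresholds that occur at $v$ with positive probability. By (3),

$$g(x_v,s,a_v)=0,\qquad \operatorname{reg}_{x_v}(Z_v,s)=0\qquad\text{for } s\in\mathcal S^*(v).\tag{5}$$

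Call $v$ *neutral* if $\mathcal S^*(v)$ is unbounded above. Successors of neutral nodes are neutral. By (5), $Z_v$ has maximal mean when $v$ is neutral.

**Lemma 1.** *Let $v$ be a node of an optimal controller.*

*(a) If $v$ lies on a cycle and $\mathcal S^*(v)$ is bounded, then $\mathcal S^*(v)$ is a single point.*

*(b) If $\mathcal R$ is finite and $\mathcal S^*(v)$ is bounded above or bounded below, then it has finitely many points in each bounded interval.*

*Proof.* (a) A cycle of length $m$ maps $\mathcal S^*(v)$ into itself by $s\mapsto(s-c)/\gamma^m$ for some constant $c$. Every orbit of this map is unbounded, except that of its unique fixed point.

(b) Suppose $\mathcal S^*(v)$ is bounded above. Then $b(u):=\sup\mathcal S^*(u)$ is finite for every node $u$ that can reach $v$. Along a path from $v_0$ to $v$, put $y_t:=b(v_t)-S_t\ge0$. Then

$$y_{t+1}=y_t/\gamma+c_t,\qquad c_t:=b(v_{t+1})-(b(v_t)-R_t)/\gamma\ge0.$$

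The numbers $y_0$ and $c_t$ lie in a finite set $F\subset[0,\infty)$ that does not depend on the path. So each $y_t$ is a finite sum $\sum_{k\ge0}f_k\gamma^{-k}$ with $f_k\in F$. An upper bound on this sum forces $f_k=0$ beyond a fixed index, which leaves finitely many values. If $\mathcal S^*(v)$ is bounded below, argue in the same way with $y_t:=S_t-\inf\mathcal S^*(v_t)$. □

### 2.2 Distributional RL with Thresholds

We store distributions in finitely many *slots*. Slot $i$ has a state $x_i$, an action $a_i$ and a probability distribution $\mu_i$ on thresholds. Every state has at least one slot. For a family $U=(U_i)$ of laws with finite means, define

$$(\widetilde{\mathcal T}_\mu U)_i:\overset{D}{=}R+\gamma U_J,\qquad J\in\operatorname*{arg\,min}_{j:\,x_j=X'}\int\bar\ell\Big(U_j,\frac{s-R}{\gamma}\Big)\mu_i(ds),\tag{6}$$

where $(R,X')\sim p(\cdot|x_i,a_i)$ and $\bar\ell(\nu,s):=\ell(\nu,s)-s^+$. Subtracting $s^+$ only serves to keep the integral finite. The slot $J$ is a function of $(R,X')$. Ties may be broken arbitrarily, and differently at each iteration. We write $U^n$ for the $n$-th iterate.

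When each $\mu_i$ is a point mass at $\psi_i$, we write $\widetilde{\mathcal T}_\psi$. With one slot per pair $(x,a)$ and threshold $\psi(x)$, this is exactly the operator of Lim and Malik.

Their Proposition 3 assumes that the optimal policy $\pi^*$ is unique and stationary and that $\psi(x)\in\mathcal S^*(x)$ for all $x$. It concludes that one backup of $Z^{\pi^*}$ leaves the entries $(x,\pi^*(x))$ unchanged. Their Proposition 4 treats the remaining entries. It also assumes that the optimal augmented policy agrees with $\pi^*$ at the thresholds reached from $\psi$ after one arbitrary action.

To execute $U$, their Algorithm 1 first plays an action $a$ maximizing $C_\alpha(U(x_0,a))$ and sets $S_0=q_\alpha(U(x_0,a))$. It then minimizes $\ell(U(X_t,\cdot),S_t)$ at each step.

**Theorem 1.** *For all $\gamma,\alpha\in(0,1)$ and every integer $k\ge1$, there is an MDP with one nonterminal state, two actions and finitely many rewards for which the following hold.*

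*(a) The hypotheses of Lim and Malik's Propositions 3 and 4 are satisfied with $\psi(x_0)=s^*$.*

*(b) Started from point masses at zero, $\widetilde{\mathcal T}_\psi$ enters a cycle of least period $k$ that does not contain $Z^{\pi^*}$.*

*(c) Their Algorithm 1 executes a suboptimal policy at every point of this cycle.*

*Proof.* Choose $\theta\in(0,1)$ with $\theta^{k+2}<\alpha<\theta^{k+1}$. With probability $\theta$, the action *continue* pays 0 and stays at $x_0$. Otherwise it pays 1 and terminates. Always continuing yields $Z^*=\gamma^N$, where $\Pr(N\ge j)=\theta^j$. Hence $q_\alpha(Z^*)=\gamma^{k+1}$.

Choose $m\ge k+2$ so large that

$$\epsilon:=\mathbb E[\gamma^N\mathbf 1_{N\ge m}]<(\theta\gamma)^k(1-\theta)(1-\gamma).$$

The action *stop* terminates with a reward distributed as

$$Y:=\gamma\,\mathbf 1_{N=0}+\gamma^N\mathbf 1_{1\le N<m}.$$

Let $f(s):=\ell(Y,s)-\ell(Z^*,s)$. Then $f=0$ on $(-\infty,0]$ and $f>0$ on $(0,\infty)$. Moreover,

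$$f(s)=\epsilon\quad(\gamma^m\le s\le\gamma),\qquad f(1)=\epsilon+(1-\theta)(1-\gamma).$$

(a) If $\pi$ plays *stop* at time $\tau\le\infty$, then

$$\ell(Z^\pi,s)-\ell(Z^*,s)=\mathbb E[\gamma^\tau f(s/\gamma^\tau)\mathbf 1_{\tau<\infty}].$$

So always continuing minimizes $\ell$ at every threshold, and uniquely so at every positive threshold. Since $C_\alpha(Z^*)>0$ and thresholds $s\le0$ give objective values at most 0, it is the unique CVaR-optimal policy. At the terminal state, take any active threshold.

(b) Let $G\nu$ be the mixture of $\gamma\nu$, with weight $\theta$, and the constant 1, with weight $1-\theta$. Since $GZ^*=Z^*$,

$$\ell(G^jY,s)-\ell(Z^*,s)=(\theta\gamma)^jf(s/\gamma^j).\tag{7}$$

The terminal entry stays at zero, and the *stop* entry equals $Y$ from the first iteration on. The backup of *continue* compares the two entries at the threshold $\psi(x_0)/\gamma=\gamma^k$ and applies $G$ to the better one.

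At this threshold, $\ell(Y,\cdot)$ exceeds $\ell(Z^*,\cdot)$ by $\epsilon$. By (7), the excess for $G^jY$ is $(\theta\gamma)^j\epsilon<\epsilon$ when $1\le j<k$. It is $(\theta\gamma)^kf(1)>\epsilon$ when $j=k$. The *continue* entry therefore follows the cycle

$$GY\to G^2Y\to\dots\to G^kY\to GY.$$

The means $\mathbb EZ^*-(\theta\gamma)^jf(1)$ of these laws are distinct and less than $\mathbb EZ^*$.

From the zero initialization, the first *continue* entry is $G\delta_0$. Its excess is

$$\theta\gamma\,\mathbb E\min\{\gamma^{k-1},Z^*\}\ge\theta(1-\theta)\gamma^k>\epsilon.$$

So the second *continue* entry is $GY$.

(c) Suppose that the *continue* entry is $G^jY$ with $1\le j\le k$, and that the execution does not stop at once. The law $G^jY$ is obtained from $Z^*$ by moving the atom at $\gamma^j$ to $\gamma^{j+1}$, and the atoms at or below $\gamma^{j+m}$ to 0. Its $\alpha$-quantile is therefore still $\gamma^{k+1}$. If the policy has not stopped earlier, the threshold reaches $\gamma^j$ at $x_0$ with positive probability. There (7) gives an excess of $(\theta\gamma)^jf(1)>\epsilon=f(\gamma^j)$, so the policy stops. By (a) it is suboptimal. □

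### 2.3 Global Convergence

We first associate a policy with each iterate of (6). For each slot $i$, fix a base policy that starts with $(x_i,a_i)$, and let $\hat U_i^0$ be its return law. Put

$$D:=\max_i\omega(U_i^0,\hat U_i^0).$$

Obtain $\hat U^{n+1}$ from $\hat U^n$ using the same selections $J$ that produce $U^{n+1}$ from $U^n$. Coupling the transitions gives $\omega(U_i^n,\hat U_i^n)\le\gamma^nD$.

The law $\hat U_i^n$ is attainable. Its policy moves between slots using the recorded selections in reverse order, and switches to a base policy after $n$ steps. Let $\hat\pi^n$ be this policy for a slot at $x_0$ that maximizes $C_\alpha(U_i^n)$. By (1) and (4), for every slot $i$ at $x_0$,

$$C^*-C_\alpha(Z^{\hat\pi^n})\le\big(\operatorname{reg}_{x_0}(\hat U_i^n,s^*)+2\gamma^nD\big)/\alpha.\tag{8}$$

The *risk-neutral start* is $U_i^0=\hat U_i^0=Z^{\pi^0}(x_i,a_i)$, where $\pi^0$ is a deterministic stationary policy that maximizes the expected return from every state. It has $D=0$.

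**Lemma 2.** *Fix a slot $i$ and any rule $j(r,x')$ that picks a slot at $x'$. Let $S\sim\mu_i$ be independent of $(R,X')\sim p(\cdot|x_i,a_i)$, and put $S'=(S-R)/\gamma$. Then*

$$\mathbb E\big[\ell(\hat U_i^{n+1},S)-L(x_i,S,a_i)\big]\le\gamma\,\mathbb E\operatorname{reg}_{X'}\big(\hat U^n_{j(R,X')},S'\big)+2\gamma^{n+1}D.$$

*Proof.* By (2), the left side equals $\gamma\,\mathbb E\operatorname{reg}_{X'}(\hat U_J^n,S')$. Given $(R,X')$, the slot $J$ minimizes the average of $\operatorname{reg}_{X'}(U_j^n,S')$ over $S$. By (1), passing from $\hat U^n$ to $U^n$ and back costs at most $2\gamma^nD$. □

For the rest of this subsection, assume that the optimal policy is unique and is given by a controller. Call a node *live* if it can reach, possibly in zero steps, a node whose state has at least two actions. Define

$$\bar{\mathcal S}(v):=\begin{cases}\mathcal S^*(v)\cup[B,\infty)&\text{if $v$ is neutral,}\\ \mathcal S^*(v)&\text{otherwise.}\end{cases}$$

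The controller's threshold updates preserve this family of sets, and (5) holds on it. Let

$$\Delta(v,s):=\min_{a\ne a_v}g(x_v,s,a),\qquad \Delta:=\inf_{v,\ s\in\bar{\mathcal S}(v)}\Delta(v,s),$$

with $\min\emptyset=\infty$. When $\Delta>0$, put $\kappa:=\max\{1,2B/\Delta\}$.

**Lemma 3.** *(a) We have $\Delta(v,s)>0$ for all $s\in\bar{\mathcal S}(v)$. If $v$ is live, then $\mathcal S^*(v)\subset(-B,\infty)$. If $\mathcal R$ is finite, then $\Delta>0$.*

*(b) Fix $s\in\bar{\mathcal S}(v)$. Among laws $\nu$ attainable from $x_v$, $\operatorname{reg}_{x_v}(\nu,s)\to0$ implies $\omega(\nu,Z_v)\to0$. If $\Delta>0$, then $\omega(\nu,Z_v)\le\kappa\operatorname{reg}_{x_v}(\nu,s)$.*

*Proof.* (a) Suppose a second action has zero gap at an active pair. After a history of positive probability that leads to this pair, play that action and then play zero-gap actions. By (3) and (4) this is a second optimal policy, a contradiction. Positivity extends to $\bar{\mathcal S}(v)$ because gaps are constant on $[B,\infty)$.

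An active threshold $s\le-B$ at a live node would lead to such a threshold at a node with two actions. Both would have zero gap, which we have just excluded.

If $\mathcal R$ is finite, Lemma 1(b) now shows that each live node has finitely many active thresholds below $B$. So $\Delta(v,s)$ takes finitely many values, and $\Delta>0$.

(b) Start the controller and a policy with return $\nu$ from $(x_v,s)$, with the controller at node $v$. Couple them until the first time $\tau$ at which their actions differ. Then $\omega(\nu,Z_v)\le2B\,\mathbb E\gamma^\tau$. By (3), the regret of $\nu$ is at least $\mathbb E[\gamma^\tau\Delta(v_\tau,S_\tau)\mathbf 1_{\tau<\infty}]$. Hence, for each $\eta>0$,

$$\mathbb E\gamma^\tau\le\frac{\operatorname{reg}_{x_v}(\nu,s)}{\eta}+\sum_{t\ge0}\gamma^t\Pr\big(\Delta(v_t,S_t)<\eta\big),$$

where the probabilities refer to the controller. The sum does not depend on $\nu$. It tends to zero as $\eta\downarrow0$, by (a) and dominated convergence, and it vanishes for $\eta\le\Delta$. Both claims follow. □

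Lemmas 1(a) and 3(a) give the main structural fact: a live node on a cycle either is neutral or has exactly one active threshold. In the second case the backup already uses the right threshold. In the first, a large threshold makes the backup risk-neutral.

**Theorem 2.** *Assume that the optimal policy is unique and is given by a controller. Suppose each node $v$ has a slot $i(v)$ with state $x_v$, action $a_v$ and threshold $\psi_v\in\bar{\mathcal S}(v)$. Other slots are arbitrary. Suppose also that*

$$\psi_v\ge B\quad\text{whenever $v$ is live, neutral and on a cycle.}\tag{S}$$

*Then, from every initialization, $\omega(U^n_{i(v)},Z_v)\to0$ for all $v$, and $C_\alpha(Z^{\hat\pi^n})\to C^*$.*

*If $\Delta>0$, and in particular if $\mathcal R$ is finite, then*

$$\omega(U^n_{i(v)},Z_v)\le\big(2\kappa^h(B+nD)+D\big)\gamma^n,\tag{9}$$

*where $h$ is the largest number of strongly connected components on a path of the controller. From the risk-neutral start, the same conclusions hold without (S).*

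*Proof.* Put

$$e_n(v):=\operatorname{reg}_{x_v}(\hat U^n_{i(v)},\psi_v),\qquad w_n(v):=\omega(\hat U^n_{i(v)},Z_v).$$

Let $v'$ be the random successor of $v$, and let $S'=(\psi_v-R)/\gamma\in\bar{\mathcal S}(v')$. Lemma 2 with the rule $j=i(v')$, together with (5), gives

$$e_{n+1}(v)\le\gamma\,\mathbb E\,\xi_n+2\gamma^{n+1}D,\qquad \xi_n:=\operatorname{reg}_{x_{v'}}(\hat U^n_{i(v')},S').\tag{10}$$

By (1) and (5), we always have $\xi_n\le w_n(v')$.

We claim that $\xi_n=e_n(v')$ when $v'$ lies in the same strongly connected component as $v$. Both nodes then lie on a cycle, and each is live, or neutral, exactly when the other is. There are three cases.

- If they are not live, only one law is attainable from $x_{v'}$, and both regrets are zero.
- If they are live and neutral, (S) gives $S'\ge B$ and $\psi_{v'}\ge B$. The regret is constant on $[B,\infty)$.
- If they are live and not neutral, $\mathcal S^*(v')$ is bounded by Lemma 3(a). Lemma 1(a) gives $S'=\psi_{v'}$.

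This proves the claim. Fix a component, and let $\bar e_n$ be the maximum of $e_n$ on it. Let $\bar w_n$ be the maximum of $w_n$ over the other components reachable from it, or zero if there are none. Then

$$\bar e_{n+1}\le\gamma\max\{\bar e_n,\bar w_n\}+2\gamma^{n+1}D.\tag{11}$$

We use induction on the height $k$ of the component, meaning the largest number of components on a path that starts in it. The induction hypothesis gives $\bar w_n\to0$. Since $\bar e_n$ is bounded, (11) gives $\limsup\bar e_n\le\gamma\limsup\bar e_n$, so $\bar e_n\to0$. By Lemma 3(b), $w_n\to0$ on the component. This proves convergence of the laws, and (8) gives convergence of the CVaR.

If $\Delta>0$, take as induction hypothesis $\bar w_n\le2\kappa^{k-1}(B+nD)\gamma^n$. Since $\bar e_0\le2B$, (11) gives the same bound for $\bar e_n$ by induction on $n$. Lemma 3(b) then gives $w_n\le2\kappa^k(B+nD)\gamma^n$ on the component. Adding $\gamma^nD$ proves (9).

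Finally, consider the risk-neutral start. At a neutral node, $\hat U^0_{i(v)}$ has zero regret at $B$ by (5), so $w_0(v)=0$ by Lemma 3(b). Successors of neutral nodes are neutral, and $D=0$. Hence (10), the bound $\xi_n\le w_n(v')$ and Lemma 3(b) give $w_n(v)=0$ for all neutral $v$ and all $n$. The induction over the other components does not use (S). □

Condition (S) can always be met with $\psi_v\in\mathcal S^*(v)$, because neutral nodes have arbitrarily large active thresholds. Alternatively, given any active thresholds, one can add a slot with threshold $B$ for every state-action pair. This does not require knowing which nodes are neutral. Theorem 1 shows that (S) cannot simply be dropped.

**Corollary 1.** *Consider the operator of Lim and Malik under the hypotheses of their Proposition 3. Either let $\psi$ satisfy (S) and start anywhere, or use the risk-neutral start. Then, for every $x$,*

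$$U^n(x,\pi^*(x))\to Z^{\pi^*}(x,\pi^*(x)),$$

*and $\pi^*(x)$ is the only minimizer of $\ell(U^n(x,\cdot),\psi(x))$ for all large $n$.*

*Suppose in addition that $\pi^*$ is the only zero-regret policy from $(x',(\psi(x)-r)/\gamma)$ whenever $p(r,x'|x,a)>0$ for some $a$. Then $U^n\to Z^{\pi^*}$ at all state-action pairs.*

*Proof.* The first limit is Theorem 2. Let $(x,s)$ be any pair from which $\pi^*$ is the only zero-regret policy. Active pairs have this property by (3) and Lemma 3(a). For $a\ne\pi^*(x)$,

$$\liminf_n\ell(U^n(x,a),s)\ge L(x,s,a)>L(x,s)=\lim_n\ell(U^n(x,\pi^*(x)),s).$$

This proves the claim about minimizers. Under the additional assumption, it also shows that each outcome $(r,x')$ of each backup eventually selects $\pi^*(x')$. Dominated convergence over the outcomes gives the last claim. □

The additional assumption strengthens that of their Proposition 4, since it concerns the whole continuation. It holds in Theorem 1, and it is needed only for entries that $\pi^*$ never uses.

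### 2.4 Removing Uniqueness

Uniqueness is restrictive. By Lemma 3(a), it fails whenever the optimal policy can drive the threshold down to $-B$ while a choice still lies ahead. We now remove it without storing more return distributions.

Take any optimal controller and any $\beta\in(\gamma,1)$. Run the controller from $(v_0,s^*)$, and let

$$\rho:=(1-\beta)\sum_{t\ge0}\beta^t\operatorname{law}(v_t,S_t).$$

Let $\mu_v$ be the conditional distribution under $\rho$ of the threshold at node $v$. It is concentrated on $\mathcal S^*(v)$.

**Theorem 3.** *Suppose each node $v$ has a slot $i(v)$ with state $x_v$, action $a_v$ and threshold distribution $\mu_v$. Other slots are arbitrary. From every initialization and under any tie-breaking, the iterates of $\widetilde{\mathcal T}_\mu$ satisfy*

$$0\le C^*-C_\alpha(Z^{\hat\pi^n})\le\frac{2(B+D)}{\alpha(1-\beta)^2}\Big(\frac\gamma\beta\Big)^n.$$

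*If the optimal policy is unique, then also $U^n_{i(v)}\to Z_v$ for all $v$.*

*Proof.* Let

$$\Phi_n:=\int\operatorname{reg}_{x_v}(\hat U^n_{i(v)},s)\,\rho(dv,ds).$$

One step of the controller carries $\rho$ to

$$(1-\beta)\sum_{t\ge0}\beta^t\operatorname{law}(v_{t+1},S_{t+1})\le\rho/\beta.$$

Apply Lemma 2 with the controller's successor rule, use (5), and average over nodes. Since the regrets are nonnegative,

$$\Phi_{n+1}\le(\gamma/\beta)\Phi_n+2\gamma^{n+1}D.$$

With $\Phi_0\le2B$, this gives

$$\Phi_n\le\Big(2B+\frac{2D\beta}{1-\beta}\Big)\Big(\frac\gamma\beta\Big)^n.$$

The pair $(v_0,s^*)$ has $\rho$-mass at least $1-\beta$, so its regret is at most $\Phi_n/(1-\beta)$. Substituting into (8) and using $\beta+(1-\beta)^2\le1$ gives the stated bound. Every active pair has positive mass, so the last claim follows from Lemma 3(b). □

For a stationary optimum, use one slot per pair $(x,a)$, with threshold distribution $\mu_x$. The operator then acts on the same space as that of Lim and Malik. With $\beta=\sqrt\gamma$, it yields an $\varepsilon$-optimal policy after

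$$O\Big(\frac1{1-\gamma}\log\frac{B+D}{\alpha\varepsilon(1-\gamma)}\Big)$$

iterations, independently of the gaps and of the number of states.

Finite memory is necessary for any fixed-point result of this kind. Suppose an operator (6) has a fixed point with $C_\alpha(U_i)=C^*$ at a slot with state $x_0$. Its selections define a controller on the slots. With those selections frozen, the backup is a $\gamma$-contraction in $\max_i\omega$. So $U$ consists of that controller's return laws, and the controller is optimal. Theorem 3 therefore covers every MDP in which such a fixed point exists.

## 3 Algorithm

Like the results of Lim and Malik, Theorems 2 and 3 use thresholds that come from an optimal policy. We now use a grid instead.

Assume that $\mathcal R$ is finite. A *grid* is a finite set $\Psi\subset[-B,B]$ that contains $\pm B$. Its mesh $\delta$ is the largest distance between consecutive points. Let $\mathbb F\subset\mathbb R$ be the countable field generated by $\gamma$ and $\mathcal R$.

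**Grid algorithm.** Input: $\alpha$, a grid $\Psi$ and a number of iterations $n$.

1. Create a slot with threshold $s$ for every state-action pair and every $s\in\Psi$.
2. Let $U^0$ be the risk-neutral start.
3. For $k=1,\dots,n$, set $U^k=\widetilde{\mathcal T}_\psi U^{k-1}$.
4. Return the policy with the largest CVaR among $\hat\pi^0,\dots,\hat\pi^n$.

Since $D=0$, the CVaR of the returned policy is

$$c_n:=\max_{k\le n}\ \max_{i:\,x_i=x_0}C_\alpha(U_i^k).$$

**Theorem 4.** *(a) For every grid,*

$$0\le C^*-c_n\le\frac1\alpha\Big(2B\gamma^n+\frac{\delta}{2(1-\gamma)}\Big).$$

*(b) Suppose that some controller is optimal. Suppose also that either it is the unique optimal policy, or each state has only one action that is optimal for the expected return. Then there are a grid $\Psi_0\subset\mathbb F$ and an integer $T$ such that, for every grid $\Psi\supseteq\Psi_0$ and every $n\ge T$,*

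$$0\le C^*-c_n\le2B\gamma^n/\alpha.$$

*Proof.* (a) Define

$$M_n(x,s):=\min_{i:\,x_i=x}\ell(U_i^n,s),\qquad \mathcal BV(x,s):=\min_a\gamma\,\mathbb E\,V\big(X',(s-R)/\gamma\big),$$

and let $L_n:=\mathcal B^nM_0$. By (2), $\|L_n-L\|_\infty\le2B\gamma^n$.

Let $\mathcal F_n(x)$ be the set of return laws from $x$ of deterministic policies that follow $\pi^0$ from time $n+1$ on. This set is finite and does not depend on the grid. By backward induction, $L_n(x,s)$ is the minimum of $\ell(\nu,s)$ over $\nu\in\mathcal F_n(x)$. Also $U_i^n\in\mathcal F_n(x_i)$, so $L\le L_n\le M_n$.

By (6), $M_{n+1}\le\mathcal BM_n$ at grid points. As a function of $s$, $M_n-L_n$ is a difference of two nondecreasing 1-Lipschitz functions, so it is 1-Lipschitz. It is constant on each of $(-\infty,-B]$ and $[B,\infty)$. Hence

$$\|M_{n+1}-L_{n+1}\|_\infty\le\gamma\|M_n-L_n\|_\infty+\delta/2,$$

and therefore

$$\|M_n-L_n\|_\infty\le\frac{\delta}{2(1-\gamma)}.\tag{12}$$

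By (4), $C^*-c_n\le(M_n-L)(x_0,s^*)/\alpha$. This proves (a).

(b) On $[B,\infty)$ we have $M_n=L$ for all $n$. This holds for $n=0$ by the choice of $\pi^0$. It persists because $B$ is a grid point, threshold updates preserve the half-line, and $M_n-L$ is constant on it. On $(-\infty,-B]$ both functions vanish.

Let $v$ be neutral. Then $Z_v$ is the only law of maximal mean attainable from $x_v$. Under the first alternative, this is Lemma 3(b) with $s=B$. Under the second, it follows from (3) with $s=B$. Since $M_n(x_v,B)=L(x_v,B)$, some slot at $x_v$ holds $Z_v$ at every iteration. By (5), $M_n=L$ at all active thresholds of $v$, whether or not they lie on the grid.

Let $K$ be the set of active pairs $(v,s)$ with $v$ not neutral and $|s|<B$. It is finite by Lemma 1(b). We have shown that $M_n=L_n=L$ at every active pair outside $K$, for all $n$.

*Case 1: $s^*\in\mathbb F$.* All active thresholds lie in $\mathbb F$. Let $\Psi_0$ consist of $\pm B$ and the thresholds occurring in $K$. For $(v,s)\in K$, the slot $(x_v,a_v,s)$ together with (2) and (5) gives

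$$(M_{n+1}-L)(x_v,s)\le\gamma\,\mathbb E\,(M_n-L)\big(X',(s-R)/\gamma\big),\tag{13}$$

where the transition uses $a_v$. The successor pairs are active. So the supremum of $M_n-L$ over active pairs is at most $2B\gamma^n$, and (4) gives the claim with $T=0$.

*Case 2: $s^*\notin\mathbb F$.* Along any trajectory, $S_t-\gamma^{-t}s^*\in\mathbb F$. No threshold can repeat, since a repetition would imply $s^*\in\mathbb F$. Every trajectory of the controller therefore visits a pair outside $K$ by time $T:=|K|$.

Inequality (13) holds with $L_n$ in place of $M_n$, regardless of the grid. Iterating it up to the first pair outside $K$ gives $L_T(x_0,s^*)=L(x_0,s^*)$.

Let $\eta$ be the smallest positive regret at $s^*$ of a law in the finite set $\mathcal F_T(x_0)$, or 1 if there is none. Choose $\Psi_0\subset\mathbb F$ with mesh less than $2(1-\gamma)\eta$. For any grid $\Psi\supseteq\Psi_0$, (12) shows that some slot at $x_0$ has regret below $\eta$ at iteration $T$. Its regret is therefore zero, and $c_n=C^*$ for all $n\ge T$. □

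Under the hypotheses of part (b), any increasing sequence of grids that exhausts $\mathbb F\cap[-B,B]$ is therefore exact from some point on. If $\gamma$ and the rewards are rational, there is an integer $N_0$ such that the uniform grid $\{jB/N:|j|\le N\}$ is exact whenever $N_0$ divides $N$. These are the grids used by Muni et al. (2026), whose error bound retains a term proportional to $1/N$.

## 4 Conclusion and Future Work

The operator of Lim and Malik need not converge under their hypotheses. It does converge at the optimal actions once large thresholds are used on neutral cycles, or once it is started from the risk-neutral solution. Averaging over thresholds gives geometric convergence of the CVaR for every finite-memory optimum, and finite grids are exact under the conditions of Theorem 4(b).

All our results concern exact backups. We have not analyzed quantile projection, sampling or function approximation. The grid $\Psi_0$ depends on the MDP and on $\alpha$, and we give neither a bound on its size nor a test for having reached it. We also do not know whether the nondegeneracy condition in Theorem 4(b) can be removed.
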